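\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\Sig}{\vec{\Sigma}^{(h)}}
\newcommand{\SigM}{\vec{\Sigma}^{(h;M)}}
\newcommand{\Sigbar}{\bar{\vec{\Sigma}}}
\newcommand{\St}{\widetilde{\vec{S}}^{(h)}}
\newcommand{\StM}{\widetilde{\vec{S}}^{(h;M)}}
\newcommand{\nop}[1]{\bigl\|#1\bigr\|_{2\to2}}
\newcommand{\nker}[1]{\bigl\|#1\bigr\|_{L^2(\dom\times\dom)}}

\title{On the Reconstruction of Covariance Operators from Random Discrete Data: A Short Proof without Spectral Gaps}
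\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance of a random field can be reconstructed from finite element samples by estimating the covariance matrix of the coefficients and keeping the leading terms of the resulting Karhunen-Lo\`eve expansion. Griebel, Li and Rieger bounded the error of this procedure, with high probability and in expectation, by following each eigenfunction through discretization and sampling. We give a short, self-contained proof of both bounds in which no eigenfunctions are compared. It rests on Weyl's inequality and on the fact that two matrices of rank $L$ differ by a matrix of rank at most $2L$. The conclusions are also stronger: the first bound holds for every realization of the data, and neither bound needs a spectral gap condition or the gap-dependent factor in front of the sampling error.
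\end{abstract}

\section{Introduction}\label{sec:intro}
Computations with a random coefficient usually start from a truncated Karhunen-Lo\`eve (KL) expansion, and hence from a covariance function. If the coefficient is known only through measurements, this function has to be estimated from finitely many samples of finite resolution. Three parameters then govern the error: the number $L$ of retained terms, the mesh size $h$ and the number $M$ of samples. Their interplay was analyzed by Griebel, Li and Rieger \cite{GLR21,GLR24}, whose setting we now describe.

Let $\dom\subset\R^d$ be a bounded domain and let $\kappa:\Omega\times\dom\to\R$ be a centered Gaussian random field with covariance
\begin{align*}
R(\vec x,\vec x'):=\E\bigl[\kappa(\cdot,\vec x)\kappa(\cdot,\vec x')\bigr]=\sum_{\ell=1}^\infty\lambda_\ell\,\phi_\ell(\vec x)\phi_\ell(\vec x').
\end{align*}
Here $\lambda_1\ge\lambda_2\ge\dots\ge0$, and the $\phi_\ell$ are orthonormal in $L^2(\dom)$. For $0<h\le1$, let $\Vh\subset L^2(\dom)$ be a space of dimension $Q_h$, with $L^2$-orthogonal projection $\Pi_h$. The following assumption is in force throughout.

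\begin{assumption}\label{ass:reg}
For some $s>0$, we have $C_\kappa^2:=\E\|\kappa\|_{H^s(\dom)}^2<\infty$ and, for all $0<h\le 1$,
\begin{align}\label{eq:fe}
Q_h\le C_Qh^{-d},\qquad \|v-\Pi_hv\|_{L^2(\dom)}\le C_\Pi h^s\|v\|_{H^s(\dom)}\quad\text{for all }v\in H^s(\dom).
\end{align}
\end{assumption}
\noindent
The bounds \eqref{eq:fe} are the standard properties of the spaces employed in \cite{GLR21}, namely continuous finite elements of degree $\lceil s\rceil$ on quasi-uniform meshes. The moment condition is weaker than the hypothesis $\kappa\in L^\infty(\Omega,H^s(\dom))$ made there.

Choose any basis $\vec\theta=(\theta_1,\dots,\theta_{Q_h})^T$ of $\Vh$. Let $\vec M^{(h)}=\vec L\vec L^T$ be the Cholesky factorization of its mass matrix and put $\mu_h:=\lambda_{\max}(\vec M^{(h)})$. The data are $M$ independent copies of the coefficient vector $\vec K^{(h)}$ of
\begin{align*}
\kappa^{(h)}:=\Pi_h\kappa=\vec K^{(h)}\cdot\vec\theta .
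\end{align*}
Let $\Sig$ be the covariance matrix of $\vec K^{(h)}$, let $\SigM$ be a symmetric, possibly indefinite, estimate of it, and set
\begin{align*}
\St:=\vec L^T\Sig\vec L,\qquad \StM:=\vec L^T\SigM\vec L .
\end{align*}
Denote by $\lambda^{(h;M)}_1\ge\dots\ge\lambda^{(h;M)}_{Q_h}$ the eigenvalues of $\StM$ and by $\widetilde{\vec\Phi}_\ell$ any measurable choice of associated orthonormal eigenvectors. The reconstruction of $R$ is
\begin{align}\label{eq:rec}
R^{(L;h;M)}(\vec x,\vec x'):=\sum_{\ell=1}^L\lambda_\ell^{(h;M)}\phi_\ell^{(h;M)}(\vec x)\phi_\ell^{(h;M)}(\vec x'),\qquad
\phi_\ell^{(h;M)}:=\bigl(\vec L^{-T}\widetilde{\vec\Phi}_\ell\bigr)\cdot\vec\theta,
\end{align}
where $1\le L\le Q_h$.

The results of \cite{GLR21} are expressed through the gaps $\delta_\ell:=\min\{\lambda_{\ell-1}-\lambda_\ell,\lambda_\ell-\lambda_{\ell+1}\}$, with $\lambda_0:=\infty$, and the quantities
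\begin{align*}
G(L):=\Bigl(\sum_{\ell=1}^L\frac{\lambda_\ell^2}{\delta_\ell^2}\Bigr)^{\frac12},\qquad
H(L):=\Bigl(\frac1{48}\min_{\ell\le L}\delta_\ell\Bigr)^2 .
\end{align*}
They concern the tapering estimator of Section \ref{sec:taper}, for matrices $\Sig$ with off-diagonal decay of order $\alpha>0$, and they assume that
\begin{align}\label{eq:hyp}
C_2h^s\le\lambda_L,\qquad
8C_1h^{2s}\lambda_{L+1}^{-1}\le\min_{\ell\le L}\delta_\ell,\qquad
16C\mu_hM^{-\frac{2\alpha}{2\alpha+1}}\le\min_{\ell\le L}\delta_\ell
\end{align}
with certain positive constants $C,C_1,C_2$. The central result \cite[Theorem 5.1]{GLR21} is that, with high probability,
\begin{align}\label{eq:glr1}
\nker{R-R^{(L;h;M)}}\lesssim L^{-\frac{2s}d-\frac12}+L^{\frac12}h^s+\bigl(L^{\frac12}+G(L)\bigr)\nop{\St-\StM},
\end{align}
and that the term $L^{\frac12}h^s$ may be dropped. Its counterpart in expectation \cite[Theorem 5.2]{GLR21}, which is also the main estimate of the revised version \cite{GLR24}, reads
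\begin{align}\label{eq:glr2}
\E\nker{R-R^{(L;h;M)}}&\lesssim L^{-\frac{2s}d-\frac12}+\bigl(L^{\frac12}+G(L)\bigr)\tilde\rho_h^{\frac12}(M)\,\mu_h\nonumber\\
&\quad+L^{\frac12}h^{-d}\exp\bigl(-M\rho_1H(L)\mu_h^{-2}\bigr).
\end{align}
Here $\rho_1>0$ is a constant and $\tilde\rho_h(M)$ is the rate of the tapering estimator, defined after \eqref{eq:rho}.

To our knowledge, the only proofs of these bounds are those in \cite{GLR21,GLR24}. They treat the eigenpairs one at a time. This requires the Babu\v ska--Osborn theory of Galerkin eigenvalue approximation, a comparison of continuous, discrete and sampled gaps, the Davis--Kahan theorem, a tail bound showing that the gaps are likely to survive sampling, and a separate analysis of the event on which they do not.

We show that all five steps can be omitted. Theorem \ref{thm:main} states that
\begin{align*}
\nker{R-R^{(L;h;M)}}\lesssim L^{-\frac{2s}d-\frac12}+h^s+L^{\frac12}\nop{\St-\StM}
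\end{align*}
for every symmetric $\SigM$, without any of the conditions \eqref{eq:hyp}. Two observations lead to this. First, we discretize before we truncate, so that the spatial error is just a projection error. Second, we compare the two truncated matrices as a whole, at the price of an additional error $L^{\frac12}\lambda_{L+1}$. This error does not vanish with the perturbation, but it is within the bound for the truncation error, which has to be paid in any case. Since there is no exceptional event, we may then simply take expectations, which leads to \eqref{eq:glr2} in Theorem \ref{thm:exp}.

Our contribution is this route, while its elementary ingredients have a history. Gap-free bounds for truncations of perturbed matrices were given by Achlioptas and McSherry \cite{AM07}; see also Drineas and Ipsen \cite{DI}. The closest work is that of Du, Wang and Singh \cite{DWS17}, who treat polynomially decaying spectra and pass from the spectral to the Frobenius norm by the same rank count. They obtain a finer, relative bound for small perturbations by means of a Davis--Kahan inequality. We need only the crude version in Lemma \ref{lem:trunc}, which we regard as folklore. The eigenvalue decay is due to Griebel and Li \cite{GL18}, and the analysis of tapering to Cai, Zhang and Zhou \cite{CZZ10}. These two results are quoted in \cite{GLR21}. Here we prove what we need of them, so that only textbook facts are taken for granted.

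Section \ref{sec:prelim} lists these facts. Section \ref{sec:kl} treats the decay of the eigenvalues, and Section \ref{sec:appr} treats discretization, truncation and sampling. The two theorems are proved in Section \ref{sec:error}. Section \ref{sec:disc} discusses the choice of $L$, $h$ and $M$, and Section \ref{sec:concl} concludes.

\section{Notation and standard facts}\label{sec:prelim}
As in \cite{GLR21}, the constant hidden in $\lesssim$ does not depend on $L$, $h$ or $M$. The inner product and norm of $L^2(\dom)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $(f\otimes g)(\vec x,\vec x'):=f(\vec x)g(\vec x')$. For matrices, $\|\cdot\|_{2\to2}$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\circ$ the entrywise product. Eigenvalues are listed in non-increasing order, with multiplicity.

By the Courant--Fischer principle, the $\ell$-th eigenvalue of a symmetric matrix, or of a compact non-negative self-adjoint operator, is the maximum over all $\ell$-dimensional subspaces of the minimum of its quadratic form on their unit spheres. For symmetric matrices $\vec A,\vec B$ with eigenvalues $a_\ell,b_\ell$, this gives Weyl's inequality
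\begin{align}\label{eq:weyl}
|a_\ell-b_\ell|\le\nop{\vec A-\vec B}.
\end{align}
Moreover, $\|\vec A\|_F^2=\sum_\ell a_\ell^2\le\operatorname{rank}(\vec A)\,\|\vec A\|_{2\to2}^2$.

Two further facts are used in Section \ref{sec:taper} only. First, the unit sphere of $\R^n$ has a $\frac14$-net $\mathcal N$ with at most $9^n$ points, and every symmetric $\vec A\in\R^{n\times n}$ satisfies
\begin{align}\label{eq:net}
\nop{\vec A}\le2\max_{\vec v\in\mathcal N}|\vec v^T\vec A\vec v|,
\end{align}
see \cite[Lemmas 5.2 and 5.4]{Ver12}. Second, let $X_1,\dots,X_M$ be independent $N(0,\sigma^2)$ variables with $\sigma>0$ and sample mean $\bar X$. Then $\sigma^{-2}\sum_m(X_m-\bar X)^2$ has the $\chi^2_{M-1}$ distribution. Hence its centered version $Y$ satisfies
\begin{align}\label{eq:chi}
\E e^{tY}=\bigl(e^{-t}(1-2t)^{-\frac12}\bigr)^{M-1}\le e^{2Mt^2}\quad\text{for }|t|\le\tfrac14 .
\end{align}

\section{Karhunen-Lo\`eve expansion: Decay of the eigenvalues}\label{sec:kl}
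Let $\mathcal R$ be the integral operator with kernel $R$, so that $(\mathcal Ru,u)=\E(\kappa,u)^2$. The following rate was established in \cite{GL18}. Deriving such rates from finite element approximation is a familiar technique, see \cite{ST06,GH19}. In our situation, it comes down to Bessel's inequality.

\begin{lemma}[Eigenvalue decay]\label{lem:decay}
With $C_\lambda:=(2C_Q)^{\frac{2s}d}\max\{1,2C_\Pi^2\}\,C_\kappa^2$, we have
\begin{align*}
\lambda_\ell\le C_\lambda\,\ell^{-\frac{2s}d-1}\quad\text{for all }\ell\ge1 .
\end{align*}
\end{lemma}
\begin{proof}
For $\ell<2C_Q$, it suffices to note that $\ell\lambda_\ell\le\sum_{j\le\ell}\E(\kappa,\phi_j)^2\le C_\kappa^2$. Otherwise, take $h:=(2C_Q/\ell)^{1/d}\le1$, so that $Q_h\le\ell/2$. Then $\operatorname{span}\{\phi_1,\dots,\phi_\ell\}$ contains at least $\ell/2$ orthonormal functions $u_j$ which are orthogonal to $\Vh$. Each of them satisfies $(\mathcal Ru_j,u_j)\ge\lambda_\ell$. Therefore
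\begin{align*}
\frac\ell2\lambda_\ell\le\sum_j\E(\kappa,u_j)^2=\E\sum_j(\kappa-\Pi_h\kappa,u_j)^2\le\E\|\kappa-\Pi_h\kappa\|^2\le C_\Pi^2C_\kappa^2\Bigl(\frac{2C_Q}\ell\Bigr)^{\frac{2s}d},
\end{align*}
as claimed.
\end{proof}

\section{Approximation of the discrete covariance}\label{sec:appr}
\subsection{Spatial discretization}\label{sec:spatial}
The components of $\vec e:=\vec L^{-1}\vec\theta$ form an orthonormal basis of $\Vh$, because their Gram matrix is $\vec L^{-1}\vec M^{(h)}\vec L^{-T}=\vec I$. Thus the linear map
\begin{align}\label{eq:iso}
\vec A\mapsto\vec e(\vec x)^T\vec A\,\vec e(\vec x')
\end{align}
is an isometry from the Frobenius norm to the norm of $L^2(\dom\times\dom)$. It sends $\St$ to the kernel $\vec\theta(\vec x)^T\Sig\vec\theta(\vec x')$, that is, to $R^{(h)}:=\E[\kappa^{(h)}\otimes\kappa^{(h)}]$. We write $\lambda_\ell^{(h)}$ for the eigenvalues of $\St$.

\begin{lemma}[Projection error]\label{lem:spatial}
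We have
\begin{align*}
\nker{R-R^{(h)}}\le2C_\Pi C_\kappa^2h^s\qquad\text{and}\qquad0\le\lambda_\ell^{(h)}\le\lambda_\ell\quad\text{for }1\le\ell\le Q_h .
\end{align*}
\end{lemma}
\begin{proof}
Since $\|\kappa^{(h)}\|\le\|\kappa\|$, the norm of
\begin{align*}
R-R^{(h)}=\E\bigl[(\kappa-\kappa^{(h)})\otimes\kappa+\kappa^{(h)}\otimes(\kappa-\kappa^{(h)})\bigr]
\end{align*}
is at most $2\,\E\bigl[\|\kappa-\kappa^{(h)}\|\,\|\kappa\|\bigr]$, and \eqref{eq:fe} gives the first claim. For $u=\vec v\cdot\vec e\in\Vh$, we have $\vec v^T\St\vec v=\E(\kappa^{(h)},u)^2=(\mathcal Ru,u)$. The second claim thus follows from the Courant--Fischer principle.
\end{proof}

\subsection{Truncation of a perturbed matrix}\label{sec:trunc}
Given a symmetric matrix with a spectral decomposition $\vec A=\sum_\ell a_\ell\vec v_\ell\vec v_\ell^T$, we put $[\vec A]_L:=\sum_{\ell\le L}a_\ell\vec v_\ell\vec v_\ell^T$. If there are multiple eigenvalues, any orthonormal choice of the $\vec v_\ell$ is allowed. Since $\phi_\ell^{(h;M)}=\widetilde{\vec\Phi}_\ell\cdot\vec e$, the isometry \eqref{eq:iso} sends $[\StM]_L$ to the reconstruction \eqref{eq:rec}. The next lemma takes the place of all eigenvector estimates.

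\begin{lemma}[Stability of truncation]\label{lem:trunc}
Let $\vec A,\vec B\in\R^{Q\times Q}$ be symmetric, let $\vec A$ have eigenvalues $a_1\ge\dots\ge a_Q\ge0$, and set $a_{Q+1}:=0$. Then, for $1\le L\le Q$,
\begin{align*}
\bigl\|[\vec A]_L-[\vec B]_L\bigr\|_F\le2\sqrt{2L}\,\Bigl(a_{L+1}+\nop{\vec A-\vec B}\Bigr).
\end{align*}
\end{lemma}
\begin{proof}
Let $\eta:=\|\vec A-\vec B\|_{2\to2}$. By \eqref{eq:weyl}, the eigenvalues of $\vec B$ with index $\ell>L$ satisfy $|b_\ell|\le a_\ell+\eta\le a_{L+1}+\eta$. Hence the three terms in
\begin{align*}
[\vec A]_L-[\vec B]_L=\bigl([\vec A]_L-\vec A\bigr)+\bigl(\vec A-\vec B\bigr)+\bigl(\vec B-[\vec B]_L\bigr)
\end{align*}
have spectral norms at most $a_{L+1}$, $\eta$ and $a_{L+1}+\eta$. The left-hand side has rank at most $2L$, so its Frobenius norm is at most $\sqrt{2L}$ times its spectral norm.
\end{proof}

\subsection{Sampling error of the tapering estimator}\label{sec:taper}
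This subsection is needed only for the bound in expectation. We work with the decay class and the estimator used in \cite{GLR21}.

\begin{assumption}[Off-diagonal decay]\label{ass:decay}
There are $\alpha,C_{\mathcal F;1},C_{\mathcal F;2}>0$, independent of $h$, such that
\begin{align*}
\max_i\sum_{j:\,|i-j|>k}\bigl|\Sig_{ij}\bigr|\le C_{\mathcal F;1}k^{-\alpha}\quad\text{for all integers }k\ge1,\qquad\lambda_{\max}\bigl(\Sig\bigr)\le C_{\mathcal F;2}.
\end{align*}
\end{assumption}

Let $\vec K_1,\dots,\vec K_M$ be the samples, $\bar{\vec K}$ their mean and $\Sigbar:=\frac1M\sum_m(\vec K_m-\bar{\vec K})(\vec K_m-\bar{\vec K})^T$. If $Q_h<M^{\frac1{2\alpha+1}}$, the estimator is $\SigM:=\Sigbar$. Otherwise, it is
\begin{align}\label{eq:taper}
\SigM:=\vec W\circ\Sigbar,\qquad \vec W_{ij}:=\frac2\tau\Bigl(\bigl(\tau-|i-j|\bigr)_+-\bigl(\tfrac\tau2-|i-j|\bigr)_+\Bigr),
\end{align}
where $\tau$ is $M^{\frac1{2\alpha+1}}$ rounded, up or down, to a positive even integer. The weights equal $1$ for $|i-j|\le\tau/2$ and decrease linearly to $0$ at $|i-j|=\tau$. The associated rate is
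\begin{align}\label{eq:rho}
\rho_h(M):=\begin{cases}M^{-\frac{2\alpha}{2\alpha+1}}+M^{-1}\log Q_h,&Q_h\ge M^{\frac1{2\alpha+1}},\\ M^{-1}Q_h,&Q_h<M^{\frac1{2\alpha+1}}.\end{cases}
\end{align}
The rate $\tilde\rho_h(M)$ in \eqref{eq:glr2} has the same two cases, with $h^{-d}$ in place of $Q_h$ in the two values. By \eqref{eq:fe}, we have $\rho_h(M)\lesssim\tilde\rho_h(M)$.

The proof below is the block argument of \cite{CZZ10}, specialized to Gaussian data and written so that no relation between $Q_h$ and $M$ is required.

\begin{proposition}\label{prop:taper}
Under Assumption \ref{ass:decay}, the above estimator satisfies
\begin{align*}
\E\nop{\SigM-\Sig}\lesssim\rho_h^{\frac12}(M)+\rho_h(M).
\end{align*}
\end{proposition}
\begin{proof}
Put $n:=Q_h$ in the untapered case and $n:=\tau$ in the tapered case. In both cases, $u:=\log(2Q_h9^n)\ge1$ satisfies $u/M\lesssim\rho_h(M)$. Let $\vec Z:=\Sigbar-\Sig$, and let $N$ be the largest spectral norm of a principal submatrix of $\vec Z$ on at most $n$ consecutive indices.

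We first bound $\E N$. It suffices to consider the submatrices of size $\min\{n,Q_h\}$, of which there are at most $Q_h$. By \eqref{eq:net}, we have $N\le2\max_{\vec v}|\vec v^T\vec Z\vec v|$, where $\vec v$ runs through a fixed set of at most $Q_h9^n$ unit vectors. For each of them, the variables $\vec v\cdot\vec K_m$ are independent centered Gaussians with variance $\sigma_{\vec v}^2=\vec v^T\Sig\vec v\le C_{\mathcal F;2}$. Thus $M\vec v^T\vec Z\vec v=\sigma_{\vec v}^2(Y_{\vec v}-1)$ almost surely, where $Y_{\vec v}$ obeys the bound \eqref{eq:chi}; we take $Y_{\vec v}:=0$ if $\sigma_{\vec v}=0$. For $0<t\le\frac14$, Jensen's inequality gives
\begin{align*}
\E\max_{\vec v}|Y_{\vec v}|\le\frac1t\log\sum_{\vec v}\E\bigl[e^{tY_{\vec v}}+e^{-tY_{\vec v}}\bigr]\le\frac ut+2Mt .
\end{align*}
For $t=\min\{\frac14,\sqrt{u/M}\}$, the right-hand side is at most $4u+3\sqrt{uM}$. Consequently,
\begin{align}\label{eq:N}
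\E N\le2C_{\mathcal F;2}\Bigl(3\sqrt{u/M}+5u/M\Bigr)\lesssim\rho_h^{\frac12}(M)+\rho_h(M).
\end{align}
This settles the untapered case, in which $N=\|\vec Z\|_{2\to2}$.

In the tapered case, $\SigM-\Sig=\vec W\circ\vec Z+(\vec W\circ\Sig-\Sig)$. The second matrix is symmetric, so its spectral norm is bounded by its largest absolute row sum. This is at most $C_{\mathcal F;1}(\tau/2)^{-\alpha}\lesssim\rho_h^{1/2}(M)$. For the first matrix, fix $k\in\{\tau/2,\tau\}$ and a unit vector $\vec v$. For $a\in\mathbb Z$, let $\vec v^{a}$ arise from $\vec v$ by setting all entries outside the window $\{a+1,\dots,a+k\}$ to zero. Exactly $(k-|i-j|)_+$ windows contain both $i$ and $j$. Hence
\begin{align*}
\Bigl|\sum_{i,j}\bigl(k-|i-j|\bigr)_+\vec Z_{ij}v_iv_j\Bigr|=\Bigl|\sum_a(\vec v^a)^T\vec Z\vec v^a\Bigr|\le N\sum_a\|\vec v^a\|_2^2=kN .
\end{align*}
By \eqref{eq:taper}, this shows $\|\vec W\circ\vec Z\|_{2\to2}\le3N$, and \eqref{eq:N} finishes the proof.
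\end{proof}

\section{Error analysis for the reconstructed covariance}\label{sec:error}
The first theorem follows from Lemmas \ref{lem:decay}, \ref{lem:spatial} and \ref{lem:trunc} alone.

\begin{theorem}\label{thm:main}
Let $1\le L\le Q_h$. For every symmetric matrix $\SigM$,
\begin{align}\label{eq:main}
\nker{R-R^{(L;h;M)}}\le4C_\lambda L^{-\frac{2s}d-\frac12}+2C_\Pi C_\kappa^2h^s+2\sqrt{2L}\,\nop{\St-\StM}.
\end{align}
If in addition $h^s\lesssim\lambda_L$, then
\begin{align}\label{eq:main2}
\nker{R-R^{(L;h;M)}}\lesssim L^{-\frac{2s}d-\frac12}+L^{\frac12}\nop{\St-\StM}.
\end{align}
In particular, under \eqref{eq:hyp} the bound \eqref{eq:glr1} holds for every realization of the samples, with or without the term $L^{\frac12}h^s$.
\end{theorem}
\begin{proof}
The triangle inequality and the isometry \eqref{eq:iso} give
\begin{align*}
\nker{R-R^{(L;h;M)}}&\le\nker{R-R^{(h)}}+\bigl\|\St-[\St]_L\bigr\|_F+\bigl\|[\St]_L-[\StM]_L\bigr\|_F\\
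&=:E_1+E_2+E_3 .
\end{align*}
By Lemmas \ref{lem:decay} and \ref{lem:spatial}, we have $E_1\le2C_\Pi C_\kappa^2h^s$ and $0\le\lambda_\ell^{(h)}\le C_\lambda\ell^{-\frac{2s}d-1}$. Hence
\begin{align*}
E_2^2=\sum_{\ell=L+1}^{Q_h}\bigl(\lambda_\ell^{(h)}\bigr)^2\le C_\lambda^2\int_L^\infty x^{-\frac{4s}d-2}\,\mathrm dx\le C_\lambda^2L^{-\frac{4s}d-1},
\end{align*}
and Lemma \ref{lem:trunc} yields
\begin{align*}
E_3\le2\sqrt{2L}\,\Bigl(C_\lambda L^{-\frac{2s}d-1}+\nop{\St-\StM}\Bigr).
\end{align*}
Since $1+2\sqrt2<4$, these three bounds add up to \eqref{eq:main}. If $h^s\lesssim\lambda_L$, then $h^s\lesssim L^{-\frac{2s}d-1}$ by Lemma \ref{lem:decay}, which gives \eqref{eq:main2}.
\end{proof}

We now take expectations. The first part of the next theorem is the natural form of the result. The second part converts it into the form \eqref{eq:glr2}, which needs an argument only when $Q_h$ is exponentially large in $M$.

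\begin{theorem}\label{thm:exp}
Let Assumption \ref{ass:decay} hold, let $\SigM$ be the estimator of Section \ref{sec:taper} and let $1\le L\le Q_h$. Then
\begin{align}\label{eq:exp}
\E\nker{R-R^{(L;h;M)}}\lesssim L^{-\frac{2s}d-\frac12}+h^s+L^{\frac12}\bigl(\rho_h^{\frac12}(M)+\rho_h(M)\bigr)\mu_h .
\end{align}
If in addition $h^s\lesssim\lambda_L$ and $\mu_h\lesssim M$, then, for any fixed $\rho_1>0$,
\begin{align}\label{eq:exp2}
\E\nker{R-R^{(L;h;M)}}\lesssim L^{-\frac{2s}d-\frac12}+L^{\frac12}\rho_h^{\frac12}(M)\,\mu_h+L^{\frac12}h^{-d}\exp\bigl(-M\rho_1H(L)\mu_h^{-2}\bigr).
\end{align}
In particular, \eqref{eq:hyp} implies \eqref{eq:glr2}.
\end{theorem}
\begin{proof}
Since $\|\vec L\|_{2\to2}^2=\mu_h$, we have $\|\St-\StM\|_{2\to2}\le\mu_h\|\Sig-\SigM\|_{2\to2}$. Thus \eqref{eq:main} and Proposition \ref{prop:taper} give \eqref{eq:exp}.

For \eqref{eq:exp2}, the term $h^s$ is absorbed as before, and it remains to absorb $\rho_h(M)\mu_h$. Note that $\lambda_1>0$, because $h^s\lesssim\lambda_L$. By \eqref{eq:fe}, we can therefore fix a constant $c\ge\max\{1,2\rho_1C_{\mathcal F;2}^2\}$, independent of $L,h,M$, such that $\log Q_h>c$ forces $2C_\Pi C_\kappa^2h^s\le\lambda_1/2$. In both cases of \eqref{eq:rho}, we have $\rho_h(M)\le1+M^{-1}\log Q_h$. If $\log Q_h\le cM$, then $\rho_h(M)\lesssim\rho_h^{1/2}(M)$ and we are done. If $\log Q_h>cM$, then Lemma \ref{lem:spatial} gives
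\begin{align*}
\lambda_1\le\nop{\St}+\nker{R-R^{(h)}}\le C_{\mathcal F;2}\,\mu_h+\tfrac12\lambda_1 .
\end{align*}
As $\delta_1\le\lambda_1$, it follows that $H(L)\le C_{\mathcal F;2}^2\mu_h^2$, and so $M\rho_1H(L)\mu_h^{-2}\le\frac12cM\le\frac12\log Q_h$. Using $\mu_h\lesssim M$, we conclude that
\begin{align*}
\rho_h(M)\mu_h\le\frac{2\mu_h}M\log Q_h\lesssim Q_h^{\frac12}\le Q_h\exp\bigl(-M\rho_1H(L)\mu_h^{-2}\bigr).
\end{align*}
Together with $Q_h\le C_Qh^{-d}$, this proves \eqref{eq:exp2}.

Finally, the first condition in \eqref{eq:hyp} gives $h^s\lesssim\lambda_L$, and the third gives $\mu_h\le\lambda_1M/(16C)$. Since $\rho_h(M)\lesssim\tilde\rho_h(M)$, the bound \eqref{eq:glr2} follows from \eqref{eq:exp2}.
\end{proof}

\section{Discussion}\label{sec:disc}
The factor in front of the sampling error has dropped from $L^{\frac12}+G(L)$ to $L^{\frac12}$. For univariate Brownian motion, $\lambda_\ell\sim\ell^{-2}$ and $\delta_\ell\sim\ell^{-3}$, so that $G(L)\sim L^{\frac32}$ and the gain is a factor $L$. For general symmetric estimates, $L^{\frac12}$ cannot be lowered further. Indeed, if $\StM=\St+\eta\vec I$ with $\eta>0$, then the orthogonal projection of $R-R^{(L;h;M)}$ onto $\Vh\otimes\Vh$ already has norm $\|\St-[\StM]_L\|_F\ge L^{\frac12}\eta$.

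As \eqref{eq:exp} involves no gaps, the parameters for a prescribed accuracy can be chosen from $s$, $d$ and $\alpha$ alone. One rule then covers the three regimes distinguished in \cite[Section 6]{GLR21}. As is done there, we consider $Q_h\sim h^{-d}$ and $\mu_h\lesssim1$, which includes orthonormal bases.

\begin{corollary}
In this situation, let Assumption \ref{ass:decay} hold. For sufficiently small $\varepsilon>0$, choose
\begin{align*}
L=\bigl\lceil\varepsilon^{-\frac{2d}{4s+d}}\bigr\rceil,\qquad h=\varepsilon^{\frac1s},\qquad M\ge\bigl(L^{\frac12}\varepsilon^{-1}\bigr)^{\frac{2\alpha+1}\alpha}.
\end{align*}
Then the estimator of Section \ref{sec:taper} achieves $\E\nker{R-R^{(L;h;M)}}\lesssim\varepsilon$.
\end{corollary}
\begin{proof}
Since $Q_h\sim\varepsilon^{-d/s}$, we have $L\le Q_h$ for small $\varepsilon$, and $\log Q_h\lesssim\varepsilon^{-1/\alpha}\le M^{\frac1{2\alpha+1}}$. In both cases of \eqref{eq:rho}, this yields $\rho_h(M)\lesssim M^{-\frac{2\alpha}{2\alpha+1}}\le\varepsilon^2/L\le1$. Hence every term in \eqref{eq:exp} is $\lesssim\varepsilon$.
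\end{proof}

\section{Concluding remarks}\label{sec:concl}
We have derived both error bounds of \cite{GLR21} from a projection estimate, Bessel's and Weyl's inequalities and a rank count, supplemented by the usual risk bound for tapering. The Gaussian law enters only in that last ingredient. Theorem \ref{thm:main} therefore applies to every centered field satisfying Assumption \ref{ass:reg}, and it turns a spectral norm bound for any symmetric covariance estimator into a bound for the reconstructed kernel. Spectral gaps remain relevant for the recovery of individual KL modes, about which our argument says nothing.

\begin{thebibliography}{10}
\bibitem{AM07}
D.~Achlioptas and F.~McSherry.
\newblock Fast computation of low-rank matrix approximations.
\newblock {\em J. ACM}, 54(2), 2007.

\bibitem{CZZ10}
T.~T. Cai, C.-H. Zhang, and H.~H. Zhou.
\newblock Optimal rates of convergence for covariance matrix estimation.
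\newblock {\em Ann. Statist.}, 38(4):2118--2144, 2010.

\bibitem{DI}
P.~Drineas and I.~C.~F. Ipsen.
\newblock Low-rank matrix approximations do not need a singular value gap.
\newblock arXiv:1801.00670, 2018.

\bibitem{DWS17}
S.~S. Du, Y.~Wang, and A.~Singh.
\newblock On the power of truncated SVD for general high-rank matrix estimation problems.
\newblock In {\em Advances in Neural Information Processing Systems 30}, 2017. arXiv:1702.06861.

\bibitem{GH19}
M.~Griebel and H.~Harbrecht.
\newblock Analysis of tensor approximation schemes for continuous functions.
\newblock arXiv:1903.04234, 2019.

\bibitem{GL18}
M.~Griebel and G.~Li.
\newblock On the decay rate of the singular values of bivariate functions.
\newblock {\em SIAM J. Numer. Anal.}, 56(2):974--993, 2018.

\bibitem{GLR21}
M.~Griebel, G.~Li, and C.~Rieger.
\newblock On the numerical approximation of the Karhunen-Lo\`eve expansion for random fields with random discrete data.
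\newblock arXiv:2112.02526, 2021.

\bibitem{GLR24}
M.~Griebel, G.~Li, and C.~Rieger.
\newblock On the numerical approximation of the Karhunen-Lo\`eve expansion for random fields with random discrete data.
\newblock Revised version, arXiv:2412.00027, 2024.

\bibitem{ST06}
C.~Schwab and R.~A. Todor.
\newblock Karhunen-Lo\`eve approximation of random fields by generalized fast multipole methods.
\newblock {\em J. Comput. Phys.}, 217(1):100--122, 2006.

\bibitem{Ver12}
R.~Vershynin.
\newblock Introduction to the non-asymptotic analysis of random matrices.
\newblock In {\em Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.
\end{thebibliography}

\end{document}
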